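\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Rz}{\mathcal{R}}
\newcommand{\Kssw}{K_{\mathrm{SSW}}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sep}{sep}

\title{The Spherical Sliced-Wasserstein Uniformity Loss\\ Has No Bad Local Minima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The spherical Sliced-Wasserstein discrepancy (SSW) to the uniform distribution is used as a loss to spread points over a hypersphere. This loss is not convex, and it is minimized by local methods. We prove that all its local minima are good. On $S^n$, $n\ge2$, every local minimizer over $N$ points has a loss of order $N^{-1-1/n}$, which is the global minimum up to a factor depending only on $n$. Every local minimizer also has the optimal order for criteria that the loss does not measure: the unsliced $\infty$-Wasserstein distance, the separation of the points, and the integration error in Sobolev spaces of any smoothness between $n/2$ and $n+1$. The proof only uses approximate first and second order conditions, which a descent reaches from any initialization in polynomially many moves. It applies equally to the sum of distances and to all Riesz energies with $-2<s<n-2$. In this range, optimal separation is to our knowledge new even for global minimizers.
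\end{abstract}

\section{Introduction}

Many learning methods ask that a cloud of points on a hypersphere be close to uniform. This is the case for autoencoders with a spherical prior, and for self-supervised learning, where uniformity prevents the representations from collapsing \citep{wang}. \citet{bonet} introduced the spherical Sliced-Wasserstein discrepancy (SSW), which averages Wasserstein distances between projections on great circles. They found a closed form for each slice when one of the two measures is uniform, and used the resulting loss in both applications. SSW has since been shown to separate distributions \citep{quellmalz,liu}.

This tells us which distribution minimizes the loss. It does not tell us what an optimizer will find, since the loss is a non-convex function of the positions of finitely many points. For the Euclidean Sliced-Wasserstein distance, that question is under active study. There are convergence results for Gaussian targets at the level of distributions \citep{cozzi,thurin}, results on critical points \citep{vauthier}, and non-concentration estimates for local minima \citep{secondorder}. Stable spurious critical points have also been constructed \citep{spurious}. None of these works bounds the value of a local minimum by a multiple of the global minimum.

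A second gap is that a sliced distance is only a surrogate. Even a loss of optimal order does not prevent two points from coinciding. For classical energies on the sphere, proving that minimizers are evenly spaced is a long-standing problem. For the sum of distances, which is the energy closest to SSW, the best lower bound we know on the distance between two points of a global optimizer has order $1/N$ \citep{stolarsky75}, whereas the expected order on $S^n$ is $N^{-1/n}$.

\paragraph{Contributions.} We close both gaps for the uniform target. We first write the SSW loss as a pair energy and describe the singularities of its kernel. We then prove that every local minimizer has a loss within a constant factor of the global minimum, and has optimal order for the $\infty$-Wasserstein distance, for separation and for numerical integration. The constants depend on the dimension and not on the number of points. The result holds for approximately stable configurations, and we show that any other configuration admits a small move with an inverse polynomial gain. Finally, the same theorem holds for Riesz energies in the whole range $-2<s<n-2$.

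\section{Background}

We work on $S^n\subset\mathbb{R}^d$, with $n=d-1\ge2$. We write $\nu$ for its uniform probability measure and $\Delta$ for its Laplacian. To a configuration $X=(x_1,\dots,x_N)\in(S^n)^N$, $N\ge2$, we associate $\mu_X=\frac1N\sum_i\delta_{x_i}$.

\subsection{Spherical Sliced-Wasserstein}

Let $U$ be uniformly distributed on the Stiefel manifold $\mathbb{V}_{d,2}=\{U\in\mathbb{R}^{d\times2},\ U^TU=I_2\}$. The geodesic projection on the corresponding great circle is $P^U(x)=U^Tx/|U^Tx|$. For a given $x$, it is defined almost surely. With the circle identified with $\mathbb{R}/\mathbb{Z}$, the uniformity loss of \citet{bonet} is
\begin{equation}
\Loss(X)=SSW_2^2(\mu_X,\nu)=\E\,W_2^2\big(P^U_\#\mu_X,P^U_\#\nu\big).
\end{equation}
The measure $P^U_\#\nu$ is uniform on the circle. For $u_1,\dots,u_N\in[0,1)$, their Proposition 1 can be rearranged as
\begin{equation}\label{eq:circle}
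W_2^2\Big(\frac1N\sum_i\delta_{u_i},\mathrm{Unif}\Big)=\frac1{2N^2}\sum_{i,j}\Big(|u_i-u_j|^2-|u_i-u_j|+\frac16\Big).
\end{equation}
Up to normalization, the right side is the statistic of \citet{watson}.

\subsection{Point sets on the sphere}

We measure the quality of $X$ in three further ways. The first is $W_\infty(\mu_X,\nu)$, which bounds the covering radius of $X$ and all the distances $W_p(\mu_X,\nu)$. The second is $\sep(X)=\min_{i\ne j}|x_i-x_j|$. The third is the worst case integration error
\begin{equation}
e_\alpha(X)=\sup\Big\{\int\psi\dd(\mu_X-\nu),\ \|(1-\Delta)^{\alpha/2}\psi\|_{L^2(\nu)}\le1\Big\},\qquad \alpha>n/2.
\end{equation}
The best possible orders are $N^{-1/n}$ for the first two, by a volume argument, and $N^{-\alpha/n}$ for the third \citep{bssw}.

A zonal kernel $K(x,y)=K(x\cdot y)$ acts by $K*g(x)=\int K(x,y)\dd g(y)$, where functions are identified with densities with respect to $\nu$. On spherical harmonics of degree $\ell$, this operator is the multiplication by a number $\hat K(\ell)$, and $-\Delta$ is the multiplication by $\lambda_\ell=\ell(\ell+n-1)$. The Riesz kernels are
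\begin{equation}
\Rz_s(x,y)=\frac{|x-y|^{-s}}{s}\quad(s\neq0),\qquad \Rz_0(x,y)=-\log|x-y|.
\end{equation}
For $-2<s<n$, they satisfy $\hat\Rz_s(\ell)>0$ for all $\ell\ge1$ \citep{bhs}.

\section{Local minima of the uniformity loss}

In this section, we compute the kernel of the loss, isolate the two optimality conditions that we need, and state the main result. All proofs are in Appendix \ref{app:proofs}.

\subsection{SSW as a pair energy}

Let $v_1\ge v_2$ be the singular values of the top $2\times2$ block of $U$, and let $\Lambda=2v_1v_2/(v_1^2+v_2^2)$.

\begin{proposition}\label{prop:kernel}
We have $\Loss(X)=\frac1{4\pi^2N^2}\sum_{i,j}\Kssw(x_i\cdot x_j)$, where $\Kssw$ is continuous on $[-1,1]$ and
\begin{equation}\label{eq:Kprime}
\Kssw'(t)=\frac1{\sqrt{1-t^2}}\Big(\frac\pi2+\E\arctan\frac{\Lambda t}{\sqrt{1-t^2}}\Big),\qquad |t|<1.
\end{equation}
Its multiplier vanishes for $\ell=0$ and is positive for $\ell\ge1$. Moreover $\Kssw=\pi\Rz_{-1}+K_1$, where
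\begin{equation}\label{eq:K1}
|K_1'(t)|\le C\log\frac2{1-t^2},\qquad |K_1^{(j+1)}(t)|\le C_j(1-t^2)^{-j}\quad(j\ge1).
\end{equation}
\end{proposition}

Thus, at short range, minimizing SSW resembles maximizing the sum of distances. The positivity of the multipliers reflects the known injectivity of the underlying Radon transform \citep{groemer,liu}. We include a short proof of it.

\subsection{Stable configurations}

From now on, $K$ is either $\Kssw$, in which case we set $s=-1$, or $\Rz_s$ with $-2<s<n-2$. The energy of $X$ is $\sum_{i\ne j}K(x_i,x_j)$.

At a local minimizer, the force on each point should vanish, and the potential created by the other points should have a nonnegative Laplacian. However, \eqref{eq:K1} allows $\Delta K$ to diverge at antipodal pairs, where the second condition would carry no information. We therefore move almost antipodal points together. If $\sep(X)>0$, set
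\[
\tau=\min\big(\sep(X)/2,\ N^{-2}\big),
\]
and call $i$ and $j$ partners if $|x_i+x_j|<\tau$. Each index has at most one partner. This splits $\{1,\dots,N\}$ into \emph{blocks} of one or two elements.

\begin{definition}
Fix a tolerance $\kappa\ge0$. A configuration of distinct points is \emph{stable} if, for every index $i$ in \eqref{eq:F} and every block $I$ in \eqref{eq:S},
\begin{align}
\Big|\sum_{j\ne i}\nabla_xK(x_i,x_j)\Big|&\le\kappa N^{s/n},\label{eq:F}\\
\sum_{i\in I}\sum_{j\notin I}\Delta_xK(x_i,x_j)&\ge-\kappa N^{(s+2)/n}.\label{eq:S}
\end{align}
\end{definition}

\begin{proposition}\label{prop:stable}
Every local minimizer of the energy, with finite energy, is stable with $\kappa=0$.
\end{proposition}

\subsection{Main result}

\begin{theorem}\label{thm:ssw}
For every $n\ge2$, there are $c,C>0$ such that, for all $N\ge2$, every local minimizer $X$ of $\Loss$ on $(S^n)^N$ satisfies
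\begin{equation}
cN^{-1-1/n}\le\min\Loss\le\Loss(X)\le CN^{-1-1/n},
\end{equation}
\begin{equation}
W_\infty(\mu_X,\nu)\le CN^{-1/n},\qquad \sep(X)\ge cN^{-1/n}.
\end{equation}
Moreover, $e_\alpha(X)\le C_{n,\alpha}N^{-\alpha/n}$ for all $n/2<\alpha<n+1$.
\end{theorem}

The loss itself is comparable to $e_\alpha(X)^2$ with $\alpha=(n+1)/2$. Hence local minimizers integrate at the optimal rate up to twice the smoothness that the loss measures. Theorem \ref{thm:ssw} follows from Propositions \ref{prop:kernel} and \ref{prop:stable} and from the next statement.

\begin{theorem}\label{thm:main}
Let $K=\Kssw$, or $K=\Rz_s$ with $-2<s<n-2$. There are $c,C>0$, depending only on $n$, $K$ and $\kappa$, such that every stable configuration of $N\ge2$ points satisfies:
\begin{enumerate}
\item[(i)] $\sep(X)\ge cN^{-1/n}$ and $W_\infty(\mu_X,\nu)\le CN^{-1/n}$;
\item[(ii)] $e_\alpha(X)\le C_\alpha N^{-\alpha/n}$ for $n/2<\alpha<n-s$, where $C_\alpha$ also depends on $\alpha$;
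\item[(iii)] if $s<0$, then $\iint K\dd(\mu_X-\nu)\dd(\mu_X-\nu)\le CN^{-1+s/n}$.
\end{enumerate}
For $s<0$, the integral in (iii) is at least $cN^{-1+s/n}$ for every configuration.
\end{theorem}

\paragraph{Idea of the proof.} Let $f=\mu_X-\nu$, and let $b$ be the size of $f$ after averaging at a scale $r\gg N^{-1/n}$. Condition \eqref{eq:F} says that $\nabla K*f$ nearly vanishes on the support of $\nu+f$. It therefore equates a term linear in $f$ with a term quadratic in $f$. The quadratic term involves all scales below $r$, and it could be large if the points formed clusters. A localized form of \eqref{eq:S} excludes this, because $-\Delta K$ is again a positive definite kernel which is repulsive at short range. We obtain $b\le Cb^2$, unless $b$ is already smaller than a power of $N^{-1/n}/r$. Smallness of $b$ thus passes from scale $r$ to scale $r/2$, down to the spacing of the points.

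Several ingredients have precedents. \citet{balague} used the Laplacian of the kernel to bound from below the dimension of local minimizers of continuous interaction energies. The symmetrized form of the force is the commutator of mean field theory \citep{serfaty}. Induction on scales gives local laws for Coulomb gases \citep{armstrong}, where it rests on comparisons with other configurations, which a local minimizer does not allow. Finally, \citet{chen} observed that stationary points of a kernel discrepancy can integrate better than the discrepancy suggests.

\section{Consequences}

\subsection{Descent from an arbitrary initialization}

The tolerance in the definition of stability makes Theorem \ref{thm:main} applicable after finitely many steps.

\begin{proposition}\label{prop:descent}
Let $K=\Kssw$ and $\kappa=1$. There are $C_0$ and $N_0$, depending only on $n$, with the following property. If $N\ge N_0$ and $X$ is not stable, then rotating one or two of its points by an angle at most $N^{-2}$ lowers $\Loss$ by at least $N^{-C_0}$.
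\end{proposition}

By \eqref{eq:circle}, $0\le\Loss\le1/12$. A descent which makes such a move whenever there is one therefore stops after at most $N^{C_0}$ moves. Its output satisfies all the bounds of Theorem \ref{thm:ssw}, with possibly different constants. This holds even when all the points start at the same place. We have not tried to optimize $C_0$.

\subsection{Riesz energies}

\paragraph{Separation.} For $n-2<s<n$, global minimizers of the Riesz energy are known to have separation of order $N^{-1/n}$ \citep{dragnev}. For $s<n-2$, the best bounds we know have order $N^{-1/(s+2)}$ \citep{stolarsky75,damelin,bhs}. Theorem \ref{thm:main} gives optimal separation and covering for all $-2<s<n-2$, and for all local minimizers. This includes the sum of distances on $S^n$ for $n\ge2$ and the logarithmic energy for $n\ge3$.

\paragraph{Discrepancy and integration.} By the invariance principle of \citet{stolarsky73}, the $L^2$ spherical cap discrepancy is comparable to $e_{(n+1)/2}$. Its optimal order is $N^{-1/2-1/(2n)}$ \citep{beck}, and \citet{beltran} recently constructed points attaining it on $S^2$. By Theorem \ref{thm:main}, this order is attained by every local minimizer of SSW and by every local maximizer of the sum of distances. For global maximizers of the latter on $S^2$, \citet{bssw} proved the optimal order of $e_\alpha$ up to $\alpha=3/2$, and observed numerically that it persists further. Theorem \ref{thm:main} proves it for all $1<\alpha<3$.

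\section{Conclusion and discussion}

Against the uniform distribution, neither slicing nor local optimization costs more than a constant factor: every local minimizer of SSW is a quantizer of optimal order for the Wasserstein distance on the sphere. The result has three limits. First, the constants depend on the dimension, and we do not know whether the ratio between local and global minima is bounded independently of it. Second, we study the exact loss, and we prove nothing about gradient descent with finitely many random great circles. Third, the target is uniform. For other targets, \eqref{eq:circle} is unavailable and the loss is no longer given by a pair energy.

\appendix

\section{Proofs}\label{app:proofs}

The constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on $n$, $K$, $\kappa$ and the orders of differentiation or decay involved.

\subsection{Proof of Proposition \ref{prop:kernel}}

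\paragraph{The kernel and its multipliers.} Write $P^U(x)=e^{i\varphi_U(x)}$, and let $\phi\in[0,\pi]$ be the angle between $P^U(x)$ and $P^U(y)$. By \eqref{eq:circle}, the formula for $\Loss$ holds with
\[
\Kssw(x\cdot y)=\E\Big[\frac{(\pi-\phi)^2}2-\frac{\pi^2}6\Big]=\sum_{k\ne0}\frac1{k^2}\,\E\,e^{ik(\varphi_U(x)-\varphi_U(y))}.
\]
This kernel is continuous by dominated convergence. For a complex spherical harmonic $Y$ of degree $\ell$,
\[
\hat K_{\mathrm{SSW}}(\ell)\,\|Y\|_2^2=\sum_{k\ne0}\frac1{k^2}\,\E\Big|\int Ye^{ik\varphi_U}\dd\nu\Big|^2.
\]
This vanishes for $\ell=0$. For $\ell\ge1$, take $Y(x)=(x\cdot e_1-i\,x\cdot e_2)^\ell$ and $k=\ell$. The integral is continuous in $U$ and equals $\int|Y|\dd\nu>0$ at $U=(e_1\ e_2)$. Hence the multiplier is positive.

\paragraph{The derivative.} Let $x\cdot y=\cos\theta$. By invariance, we may take $x=e^{iu}$ and $y=e^{i(u+\theta)}$ in the plane spanned by $e_1,e_2$, and average over $u$. Up to isometries and a dilation, $U^T$ acts on this plane as $z\mapsto z+\varrho\bar z$, with $\varrho=(v_1-v_2)/(v_1+v_2)$. Expanding the logarithm gives, for $|\varrho|<1$,
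\begin{equation}\label{eq:arg}
\arg(e^{iu}+\varrho e^{-iu})=u+\sum_{k\ge1}\frac{(-\varrho)^k}k\sin(2ku).
\end{equation}
This function of $u$ is increasing, and it increases by $\pi$ on an interval of length $\pi$. So $\phi$ is its increment between $u$ and $u+\theta$. By Parseval's identity,
\[
\Kssw(\cos\theta)=\frac{(\pi-\theta)^2}2-\frac{\pi^2}6+\E\sum_{k\ge1}\frac{\varrho^{2k}}{k^2}\sin^2(k\theta).
\]
By \eqref{eq:arg} with $-\varrho^2$ in place of $\varrho$, the derivative in $\theta$ is
\[
-\pi+\E\arg(e^{i\theta}-\varrho^2e^{-i\theta})=-\frac\pi2-\E\arctan(\Lambda\cot\theta),
\]
since $\Lambda=(1-\varrho^2)/(1+\varrho^2)$. This is \eqref{eq:Kprime}. In particular, the kernel is smooth on $(-1,1)$.

\paragraph{The singularities.} We first show that $\mathbb{P}(\Lambda\le\epsilon)\lesssim\epsilon$. Since $v_1\le1$, we have $\Lambda\ge v_1v_2$. Let $u_1,u_2$ be the columns of $U$, and let $p=(-u_{1,2},u_{1,1},0,\dots,0)$. Then $p\perp u_1$ and $v_1v_2=|p\cdot u_2|$. Given $u_1$, the vector $u_2$ is uniform on the unit sphere of $u_1^\perp$. Hence $\mathbb{P}(\Lambda\le\epsilon)\lesssim\epsilon\,\E|p|^{-1}\lesssim\epsilon$.

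For $1/2\le|t|<1$, put $\xi=\sqrt{1-t^2}/|t|$ and $F(u)=\arctan(u)/u$. Then \eqref{eq:Kprime} reads
\[
\Kssw'(t)=\frac{\pi\one_{t>0}}{\sqrt{1-t^2}}-\frac{\Theta(\xi)}t,\qquad \Theta(\xi)=\E\big[\Lambda^{-1}F(\xi/\Lambda)\big].
\]
We have $F(u)\lesssim\min(1,1/u)$, and $|(u\partial_u)^jF(u)|\lesssim\min(u^2,1/u)$ for $j\ge1$. Summing over the dyadic values of $\Lambda$, we get
\[
\Theta(\xi)\lesssim\E\min(\Lambda^{-1},\xi^{-1})\lesssim\log(4/\xi),\qquad
|(\xi\partial_\xi)^j\Theta(\xi)|\lesssim\E\min(\xi^2\Lambda^{-3},\xi^{-1})\lesssim1.
\]
Finally, $\Rz_{-1}'(t)=(2-2t)^{-1/2}$. Near $t=1$, this differs from $(1-t^2)^{-1/2}$ by $\sqrt{1-t}$ times a smooth function. This proves \eqref{eq:K1}. \qed

\subsection{Proof of Proposition \ref{prop:stable}}\label{app:stable}

By \eqref{eq:K1}, the function $x\mapsto K_1(x\cdot y)$ is $C^1$ on the sphere, and its Hessian is $O(\log\frac2{1-(x\cdot y)^2})$. So its gradient has modulus of continuity $O(\epsilon\log(1/\epsilon))$, uniformly in $y$.

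The points are distinct if $s\ge0$, because the energy is finite. Suppose that $s<0$ and $x_i=x_j$ with $i\ne j$. Move $x_i$ by $\pm\epsilon$ along a geodesic. The mean of the two changes of energy is at most $-c\epsilon^{|s|}+O(\epsilon^2\log(1/\epsilon))$ as $\epsilon\to0$. This is negative because $|s|<2$, a contradiction.

The energy is therefore $C^1$ near $X$, and its gradient vanishes. This is \eqref{eq:F}. Next, rotate all the points of a block $I$ in a coordinate plane. Distances inside $I$ do not change. A point of $I$ is neither equal nor antipodal to a point outside $I$, so the energy is a smooth function of the angle near $0$. Its second derivative is nonnegative. The squares of the generators $x_k\partial_l-x_l\partial_k$, $k<l$, add up to $\Delta$, and summing over the planes gives \eqref{eq:S}. \qed

\subsection{Decomposition into scales}

In Appendices A.3 to A.6, $X$ is stable, $\mu=\mu_X$ and $f=\mu-\nu$. We set
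\[
q=s+2\in(0,n),\qquad \beta=n-q,\qquad a=\beta+2=n-s,\qquad \delta=\tfrac12\min(q,1),\qquad m=n+2.
\]
The scales $\rho,\rho',r$ range over $\{1,\frac12,\frac14,\dots\}$, and $h$ is the largest scale with $h\le N^{-1/n}$. We write $[x,y]=\min(|x-y|,|x+y|)\asymp\sqrt{1-(x\cdot y)^2}$. The symbol $D^j$ stands for any product of $j$ generators of rotations, acting on $x$ or on $y$.

\paragraph{Smoothing.} Let $Q_\rho=(1-\rho^2\Delta)^{-m}$. For a smooth kernel $T$ and a finite signed measure $g$,
\begin{equation}\label{eq:ibp}
\iint T\dd g\dd g=\iint T^{\rho,\rho'}(x,y)\,Q_\rho g(x)\,Q_{\rho'}g(y)\dd\nu(x)\dd\nu(y),
\end{equation}
where $T^{\rho,\rho'}=(1-\rho^2\Delta_x)^m(1-\rho'^2\Delta_y)^mT$. We call $T$ a \emph{$\rho$-kernel of size $\omega$} if
\[
|D^jT(x,y)|\lesssim\omega\,\rho^{-n-j}(1+[x,y]/\rho)^{-\gamma}\qquad\text{for all } j\le4m \text{ and all } \gamma>0.
\]
For such a kernel, \eqref{eq:ibp} and Schur's test give
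\begin{equation}\label{eq:schur}
\Big|\iint T\dd g\dd g\Big|\lesssim\omega\,\|Q_\rho g\|_2^2.
\end{equation}

\paragraph{Frequency localization.} We use two classical facts. First, if $\varphi$ is smooth and supported in $[1/4,4]$, then the zonal kernel $\Phi_\rho$ with multipliers $\varphi(\rho\ell)$ satisfies
\begin{equation}\label{eq:loc}
|D^j\Phi_\rho(x,y)|\lesssim\rho^{-n-j}(1+|x-y|/\rho)^{-\gamma}
\end{equation}
for all $j$ and $\gamma$. The constant is controlled by finitely many derivatives of $\varphi$ (\citealp{npw}; \citealp[Section 2.6]{daixu}). Second, the multiplier of $\Rz_q$ is a positive constant times $\Gamma(\ell+q/2)/\Gamma(\ell+n-q/2)$ \citep{bhs}. By Stirling's formula, this is an elliptic symbol of order $-\beta$.

Say that $\psi$ has frequency $1/\rho$ if it is a sum of harmonics with degrees in $[1/(2\rho),2/\rho]$. For such $\psi$ and $p\in\{1,\infty\}$, the two facts give
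\begin{equation}\label{eq:mult}
\begin{aligned}
\|D^j\psi\|_p&\lesssim\rho^{-j}\|\psi\|_p, &\qquad \|Q_{\rho'}\psi\|_p&\lesssim\min\big(1,(\rho/\rho')^{2m}\big)\|\psi\|_p,\\
\|\Delta^{-1}\psi\|_p&\lesssim\rho^2\|\psi\|_p, & \|\psi\|_p&\lesssim\rho^{-\beta}\|\Rz_q*\psi\|_p.
\end{aligned}
\end{equation}

From now on, $\varphi\ge0$ is supported in $[1/2,2]$ and $\sum_\rho\varphi(\rho\ell)=1$ for $\ell\ge1$. Thus $f=\sum_\rho\Phi_\rho*f$. The induction will be on the quantity
\begin{equation}
B(r)=\max_\rho\ w(\rho/r)\,M_\rho,\qquad\text{where}\quad M_\rho=\|\Phi_\rho*f\|_\infty,\quad w(t)=\min(t^a,t^{n+2}).
\end{equation}
Since $a<n+2$, we have $w(t)=t^a$ for $t\ge1$ and $w(t)=t^{n+2}$ for $t\le1$. The maximum is attained because $M_\rho\lesssim\rho^{-n}$. By the definition, and by \eqref{eq:mult} with $2m>n+2$,
\begin{equation}\label{eq:B}
B(r/2)\le2^{n+2}B(r),\qquad \|Q_\rho f\|_\infty\lesssim B(r)/w(\rho/r).
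\end{equation}

\paragraph{The kernel.} Let $G=-\Delta_xK$. Recall that $\nabla_xK(x,y)=K'(x\cdot y)\,(y-(x\cdot y)x)$.

\begin{lemma}\label{lem:dec}
The kernel $G$ is integrable, $\hat G(\ell)=\lambda_\ell\hat K(\ell)$, and $\hat K(\ell)\asymp\ell^{-a}$ for $\ell\ge1$. For $y\ne\pm x$,
\begin{equation}\label{eq:Glow}
G(x,y)\ge c|x-y|^{-q}-C\log(4/|x+y|).
\end{equation}
For $y\neq\pm x$ we also have $G=\sum_\rho(G_\rho+H_\rho)$ and $K'=\sum_\rho k_\rho$, with smooth zonal kernels such that:
\begin{enumerate}
\item[(a)] $G_\rho\ge0$ is a $\rho$-kernel of size $\rho^\beta$. Its multipliers are nonnegative, and $\hat G_\rho(\ell)\gtrsim\rho^\beta$ for $\ell\le c_1/\rho$, with $c_1\in(0,1)$ fixed. If $|x-y|\le h$, then $\sum_{\rho<h}G_\rho\gtrsim|x-y|^{-q}$.
\item[(b)] $H_\rho$ is a $\rho$-kernel of size $\rho^{\beta+\delta}$, so that $|\hat H_\rho(\ell)|\lesssim\rho^{\beta+\delta}(1+\rho^2\lambda_\ell)^{-2m}$. Moreover
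\[
\Big|\sum_{\rho<h}H_\rho\Big|\lesssim|x-y|^{\delta-q}\one_{|x-y|\le h}+\log(4/|x+y|)\one_{|x+y|\le h}.
\]
\item[(c)] $k_\rho=k_\rho^++k_\rho^-$, where $k_\rho^\pm$ is supported in $\{|x\mp y|\le2\rho\}$, $|D^jk_\rho^+|\lesssim\rho^{-q-j}$ and $|D^jk_\rho^-|\lesssim\rho^{-j}$. We have $k_\rho^-=0$ unless $K=\Kssw$, in which case $q=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
With $t=x\cdot y$, we have $G=ntK'-(1-t^2)K''$. In particular
\[
-\Delta\Rz_s=\beta|x-y|^{-q}-\tfrac{2n-q}4|x-y|^{2-q}.
\]
Together with \eqref{eq:K1}, this gives $G=c_0|x-y|^{-q}+H$, where $c_0>0$ and $|D^jH|\lesssim[x,y]^{\delta-q-j}$. Also $|H|\lesssim\log(4/|x+y|)$ when $t\le0$. Integrability and \eqref{eq:Glow} follow. The integral of $|\nabla_xK|$ over a sphere of radius $\epsilon$ around $\pm y$ tends to $0$ with $\epsilon$, because $q<n$. So integrations by parts produce no boundary terms, and $\hat G(\ell)=\lambda_\ell\hat K(\ell)$.

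For (a), write $c_0|x-y|^{-q}=c\int_0^\infty v^{-q-1}e^{-|x-y|^2/v^2}\dd v$. Let $G_\rho$ be the part $\rho\le v\le2\rho$ if $\rho<1$, and the part $v\ge1$ if $\rho=1$. The pointwise bounds are immediate, and Gaussian kernels are positive definite. Let $p_\ell$ be the Gegenbauer polynomial with $p_\ell(1)=1$. Since $|p_\ell'|\le p_\ell'(1)=\lambda_\ell/n$,
\[
\hat G_\rho(\ell)=\int G_\rho(x,y)\,p_\ell(x\cdot y)\dd\nu(y)\ge c\rho^\beta-C\lambda_\ell\rho^{\beta+2}.
\]

For (b), take a smooth $\zeta$ with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Let $\zeta_\rho(u)=\zeta(u/\rho)-\zeta(2u/\rho)$. Set $H_\rho=\zeta_\rho([x,y])H$ for $\rho<1$, and let $H_1$ be the smooth remainder. Summing the bounds on $\hat H_\rho$ gives $\hat H(\ell)=O(\ell^{-\beta-\delta})$. Hence $\hat G(\ell)\asymp\ell^{-\beta}$ for large $\ell$, and then for all $\ell\ge1$ because $\hat K(\ell)>0$.

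For (c), set $k_\rho^+=\zeta_\rho(|x-y|)K'$ for $\rho<1$. If $K=\Kssw$, write $K'=F(u)$ with $u=|x+y|\le1$. By \eqref{eq:K1}, $|u^jF^{(j)}(u)|\lesssim1$ for $j\ge1$. For $\rho<1$, let $F_\rho(u)=\zeta(u/\rho)(F(u)-F(\rho))$ and $k_\rho^-=F_\rho-F_{\rho/2}$. This function is a bounded constant for $u\le\rho/2$, and it satisfies the stated bounds. The sum of the $k_\rho^-$ is $F_{1/2}$, which differs from $K'$ by a constant near $u=0$. So $K'-\sum_{\rho<1}k_\rho$ is smooth, and we call it $k_1=k_1^+$.
\end{proof}

\subsection{Use of the second order condition}

\begin{lemma}\label{lem:crude}
We have $\sep(X)\gtrsim N^{-4/q}$. In particular, $\log(4/\tau)\lesssim\log N$.
\end{lemma}

\begin{proof}
We may assume that $\sep(X)=|x_i-x_j|<1$, so that $i$ and $j$ are not partners. Apply \eqref{eq:S} to the block of $i$. By \eqref{eq:Glow},
\[
\sep(X)^{-q}\lesssim N\log(4/\tau)+N^{q/n}\lesssim N^2\sep(X)^{-q/2}.\qedhere
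\]
\end{proof}

\paragraph{Weights.} For $z\in S^n$ and $h\le R\le1$, let
\[
\chi_{z,R}(x)=R^{-n/2}\Big(1+\frac{1-(x\cdot z)^2}{R^2}\Big)^{-n}.
\]
Below, $\chi$ is either $\chi_{z,R}$, or the constant $1$, in which case we put $R=1$. In both cases $\int\chi^2\dd\nu\asymp1$ and
\begin{equation}\label{eq:chi}
|D^j\chi|\lesssim R^{-j}\chi,\qquad \Big|\frac{\chi(x)}{\chi(y)}-1\Big|\lesssim\frac{[x,y]}R\Big(1+\frac{[x,y]}R\Big)^{2n}.
\end{equation}
Partition the sphere into the Voronoi cells $Z$ of a maximal $h/2$-separated set. They have diameter at most $h$ and measure $\asymp h^n$. Let $N_Z$ be the number of points in $Z$, let $\chi_Z=\sup_Z\chi$, and put
\[
J=\frac1{N^2}\sum_{0<|x_i-x_j|\le h}\frac{\chi(x_i)^2}{|x_i-x_j|^q},\qquad \Pi=h^n\sum_Z\chi_Z^2(N_Z+1)^2.
\]
Since $(N_Z+1)^2\lesssim1+N_Z(N_Z-1)$,
\begin{equation}\label{eq:Pi}
1\lesssim\Pi\lesssim1+h^{-\beta}J.
\end{equation}
With $\bar\mu=\mu+\nu$, we also have
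\begin{equation}\label{eq:count}
\int\chi^2\dd\bar\mu\lesssim\Pi^{1/2},\qquad
\iint_{[x,y]\le h}\chi(x)^2\dd\bar\mu\dd\bar\mu\lesssim h^n\Pi,\qquad
\|Q_h(\chi f)\|_2^2\lesssim\Pi.
\end{equation}
The first two bounds follow from $\bar\mu(Z)\lesssim h^n(N_Z+1)$, \eqref{eq:chi} and the Cauchy--Schwarz inequality. The third follows by duality, since the Sobolev inequality on caps of radius $2h$ gives
\[
\Big|\int\psi\chi\dd f\Big|\lesssim\Pi^{1/2}\Big(h^n\sum_Z\sup_Z\psi^2\Big)^{1/2}\lesssim\Pi^{1/2}\|(1-h^2\Delta)^m\psi\|_2.
\]

We test stability with the kernel $A=-\mathrm{div}_x(\chi(x)^2\nabla_xK)$. Its integral against $\nu$ vanishes in each variable. It decomposes as $A=\sum_\rho A_\rho$, where
\begin{equation}
A_\rho(x,y)=\chi(x)^2(G_\rho+H_\rho)(x,y)-k_\rho(x,y)\,\nabla\chi^2(x)\cdot y.
\end{equation}
We will repeatedly use that a tangent vector $v$ at $x$ satisfies $v\cdot y=v\cdot(y\mp x)$. This gains a factor $\rho$ on the support of $k_\rho^\pm$.

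\begin{lemma}\label{lem:weighted}
There is $\epsilon_0>0$ such that, for $N$ large and $h\le\epsilon_0R$,
\[
\sum_{\rho\ge h}\iint A_\rho\dd f\dd f+cJ\le Ch^\beta.
\]
\end{lemma}

\begin{proof}
Let $I(i)$ be the block of $i$, let $\chi_i=\chi(x_i)$, and let $S_i=\sum_{j\notin I(i)}G(x_i,x_j)$. By \eqref{eq:S}, the sum of the $S_i$ over a block is at most $Ch^{-q}$. By \eqref{eq:Glow} and Lemma \ref{lem:crude}, $S_i\ge-CN\log N$. For partners $i,i'$ with $\chi_i\ge\chi_{i'}$, \eqref{eq:chi} then gives
\[
\chi_i^2S_i+\chi_{i'}^2S_{i'}=\chi_i^2(S_i+S_{i'})-(\chi_i^2-\chi_{i'}^2)S_{i'}
\le C\chi_i^2\Big(h^{-q}+\frac\tau hN\log N\Big)\le C\chi_i^2h^{-q}.
\]
The force between partners is $O(\tau\log(4/\tau))=O(1/N)$. Hence \eqref{eq:F} gives $|\sum_{j\notin I(i)}\nabla_xK(x_i,x_j)|\lesssim h^{2-q}$. Since $|\nabla\chi^2|\lesssim\chi^2/h$ and $h^{-q}/N\asymp h^\beta$, we obtain
\begin{equation}\label{eq:sumA}
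\frac1{N^2}\sum_i\sum_{j\notin I(i)}A(x_i,x_j)\le Ch^\beta\int\chi^2\dd\mu.
\end{equation}

Write $A=A^{\mathrm l}+A^{\mathrm s}$, with $A^{\mathrm l}=\sum_{\rho\ge h}A_\rho$. For $|x-y|\le h$, the terms of $A^{\mathrm s}$ coming from $H_\rho$ and $k_\rho$ are $O\big((h^\delta+h/R)\chi(x)^2|x-y|^{-q}\big)$. So, if $h$ and $\epsilon_0$ are small, Lemma \ref{lem:dec} gives
\[
A^{\mathrm s}(x,y)\ge\chi(x)^2\Big(c|x-y|^{-q}\one_{|x-y|\le h}-C\log(4/|x+y|)\one_{|x+y|\le h}\Big).
\]
For the pairs in \eqref{eq:sumA}, the logarithm is $O(\log N)$. For the missing pairs $j\in I(i)$, we have $[x_i,x_j]\le\tau$, and so $|A^{\mathrm l}(x_i,x_j)|\lesssim\chi_i^2h^{-q}$. With \eqref{eq:count}, we get
\begin{equation}\label{eq:Al}
\iint A^{\mathrm l}\dd\mu\dd\mu+cJ\le Ch^\beta\big(\Pi^{1/2}+h^q\log N\cdot\Pi\big).
\end{equation}
Integrating $A^{\mathrm l}$ against $\nu$ in one variable gives the same result as integrating $-A^{\mathrm s}$. By Lemma \ref{lem:dec} and \eqref{eq:chi}, this result is $O(h^\beta\chi^2)$ in the other variable. So we may replace $\mu$ by $f$ in \eqref{eq:Al}, at a cost $O(h^\beta\Pi^{1/2})$. Finally, by \eqref{eq:Pi}, the right side is at most $Ch^\beta+cJ/2$ for large $N$.
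\end{proof}

The constant weight provides the start of the induction.

\begin{lemma}\label{lem:start}
For each fixed $r$, $B(r)\to0$ as $N\to\infty$, uniformly over stable configurations.
\end{lemma}

\begin{proof}
Take $\chi=1$, and let $\omega_\ell=\sum_{\rho\ge h}(\hat G_\rho+\hat H_\rho)(\ell)$. Lemma \ref{lem:weighted} reads $\sum_{\ell\ge1}\omega_\ell\|f_\ell\|_2^2+cJ\le Ch^\beta$, where $f_\ell$ is the component of degree $\ell$ of $f$.

For $1\le\ell\le c_1/h$, Lemma \ref{lem:dec} gives $\omega_\ell\ge c\ell^{-\beta}-C\ell^{-\beta-\delta}$, which is positive beyond a fixed degree. For fixed $\ell\ge1$, we have $\omega_\ell\to\hat G(\ell)>0$. So, for large $N$, $\omega_\ell>0$ for all $1\le\ell\le c_1/h$.

For $\ell>c_1/h$, we have $\omega_\ell\ge-Ch^{\beta+\delta}(1+h^2\lambda_\ell)^{-2m}$. By \eqref{eq:count} and \eqref{eq:Pi}, these degrees contribute at least $-Ch^\delta(h^\beta+J)$, which can be absorbed.

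Therefore $\|f_\ell\|_2\to0$ for each $\ell$, and $M_\rho\to0$ for each $\rho$. Small scales are controlled by $w(\rho/r)M_\rho\lesssim\rho^2r^{-n-2}$.
\end{proof}

The localized weights bound the fluctuations below a scale $r$ by those above it. For a constant $\epsilon\le\epsilon_0$ to be fixed, and for $h\le r\le\epsilon$, we take $R=r/\epsilon$ and $\chi=\chi_{z,R}$. We define the local energy
\begin{equation}
E(z,r)=\sum_{h\le\rho\le r}\rho^\beta\|Q_\rho(\chi f)\|_2^2+J+h^\beta\Pi.
\end{equation}

\begin{lemma}\label{lem:energy}
There are $\epsilon\in(0,\epsilon_0]$ and a scale $r_0\le\epsilon$ such that, for $N$ large, $h\le r\le r_0$ and all $z$,
\[
E(z,r)\lesssim h^\beta+r^\beta B(r)^2.
\]
\end{lemma}

\begin{proof}
In this proof, the constants do not depend on $\epsilon$. Let $g=\chi f$. For every $\ell\ge0$,
\[
\sum_{h\le\rho\le r}\rho^\beta(1+\rho^2\lambda_\ell)^{-2m}\lesssim\sum_{h\le\rho\le r}\hat G_\rho(\ell)+h^\beta(1+h^2\lambda_\ell)^{-2m}.
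\]
Indeed, if $\ell>c_1/h$, the left side is comparable to its term $\rho=h$. Otherwise it is $O(\rho_1^\beta)$, where $\rho_1$ is the largest scale in $[h,r]$ with $\ell\le c_1/\rho_1$, and Lemma \ref{lem:dec}(a) applies. With \eqref{eq:Pi} and \eqref{eq:count}, this gives
\begin{equation}\label{eq:coercive}
E(z,r)\lesssim\sum_{h\le\rho\le r}\iint G_\rho\dd g\dd g+J+h^\beta.
\end{equation}

\emph{Scales $h\le\rho\le r$.} We have
\[
\frac{A_\rho(x,y)}{\chi(x)\chi(y)}-G_\rho=\Big(\frac{\chi(x)}{\chi(y)}-1\Big)G_\rho+\frac{\chi(x)}{\chi(y)}H_\rho-2k_\rho\frac{\nabla\chi(x)\cdot y}{\chi(y)}.
\]
By \eqref{eq:chi} and Lemma \ref{lem:dec}, this is a $\rho$-kernel of size $(\rho/R+\rho^\delta)\rho^\beta$. By \eqref{eq:schur},
\[
\sum_{h\le\rho\le r}\Big|\iint A_\rho\dd f\dd f-\iint G_\rho\dd g\dd g\Big|\lesssim(\epsilon+r^\delta)E(z,r).
\]

\emph{Scales $\rho>r$.} Here $\|A_\rho^{r,\rho}\|_{L^1(\nu\otimes\nu)}\lesssim\rho^\beta+\rho^{\beta+1}/R\lesssim\rho^{\beta+1}/r$. By \eqref{eq:ibp} and \eqref{eq:B},
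\[
\sum_{\rho>r}\Big|\iint A_\rho\dd f\dd f\Big|\lesssim B(r)^2\sum_{\rho>r}\Big(\frac r\rho\Big)^{\beta+2}\frac{\rho^{\beta+1}}r\lesssim r^\beta B(r)^2.
\]

Combining these bounds with Lemma \ref{lem:weighted} and \eqref{eq:coercive}, we find
\[
E(z,r)\lesssim h^\beta+r^\beta B(r)^2+(\epsilon+r^\delta)E(z,r).
\]
Since $E(z,r)$ is finite, it suffices to take $\epsilon$ and $r_0$ small.
\end{proof}

From now on $\epsilon$ and $r_0$ are fixed, so that $R\asymp r$.

\subsection{Use of the first order condition}

For a scale $r$, let $\eta_r\ge0$ be a smooth zonal kernel with integral $1$, supported in $\{|x-z|\le r\}$, and such that $|D^j\eta_r|\lesssim r^{-n-j}$. Then $\|\eta_r*f\|_\infty\lesssim\|Q_rf\|_\infty$.

\begin{lemma}\label{lem:step}
There is $b_0\in(0,1)$ such that, for $N$ large and $h\le r\le r_0$,
\[
B(r)\le b_0\quad\Longrightarrow\quad B(r)\le(h/r)^{\beta/2}.
\]
\end{lemma}

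\begin{proof}
Let $b=B(r)$, and assume that $(h/r)^{\beta/2}<b\le1$. We show that $b\gtrsim1$. By Lemma \ref{lem:energy},
\begin{equation}\label{eq:Eb}
E(z,r)\lesssim b^2r^\beta\qquad\text{for all }z.
\end{equation}
Choose a scale $\rho_*$ with $b=w(\rho_*/r)M_{\rho_*}$.

\emph{Step 1: $\rho_*\gtrsim r$.} Let $h\le\rho\le r$ and $\chi=\chi_{z,R}$. By \eqref{eq:loc}, \eqref{eq:chi} and \eqref{eq:Eb},
\[
|\Phi_\rho*f(z)|\le\Big\|(1-\rho^2\Delta)^m\frac{\Phi_\rho(z,\cdot)}\chi\Big\|_2\,\|Q_\rho(\chi f)\|_2\lesssim b\Big(\frac r\rho\Big)^{(n+\beta)/2}.
\]
For $\rho<h$, summing \eqref{eq:loc} over the cells gives
\begin{equation}\label{eq:fine}
M_\rho\lesssim(h/\rho)^n\max_Z(N_Z+1).
\end{equation}
Taking $z\in Z$ in the bound $h^\beta\Pi\lesssim b^2r^\beta$ gives $N_Z+1\lesssim b(r/h)^{(n+\beta)/2}$. Since $\beta<n$, we have shown that $M_\rho\lesssim b(r/\rho)^n$ for all $\rho\le r$. If $\rho_*\le r$, it follows that $b\lesssim b(\rho_*/r)^2$, as claimed.

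\emph{Step 2: a test field.} Choose $z_*$ such that $\Phi=\Phi_{\rho_*}(z_*,\cdot)$ satisfies $|\int\Phi\dd f|=M_{\rho_*}$. Let $\Psi$ be the function of frequency $1/\rho_*$ with $G*\Psi=\Phi$. Writing $H_\rho*\Psi=((1-\rho^2\Delta)^mH_\rho)*Q_\rho\Psi$, we get from \eqref{eq:mult}
\[
\|H*\Psi\|_1\lesssim\sum_\rho\rho^{\beta+\delta}\min\big(1,(\rho_*/\rho)^{2m}\big)\|\Psi\|_1\lesssim\rho_*^{\beta+\delta}\|\Psi\|_1.
\]
The kernel $G-H$ is a multiple of $\Rz_q$, so \eqref{eq:mult} yields $\|\Psi\|_1\lesssim\rho_*^{-\beta}+\rho_*^\delta\|\Psi\|_1$. Thus $\|\Psi\|_1\lesssim\rho_*^{-\beta}$ for small $\rho_*$. This remains true for the finitely many other scales, after enlarging the constant.

Let $V=\nabla\Psi$, viewed as a map to $\mathbb{R}^d$. Then $\|D^jV\|_1\lesssim\rho_*^{-\beta-1-j}$. Put $\bar\rho=\max(r,\rho_*)\asymp\rho_*$ and
\[
\Omega(z)=\max_{0\le j\le4m+1}\ \sup_{[x,z]\le10\bar\rho}\rho_*^{j-1}|D^jV(x)|.
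\]
The Sobolev embedding $W^{n,1}\subset L^\infty$ on caps of radius $\asymp\rho_*$ gives
\begin{equation}\label{eq:Omega}
\int\Omega\dd\nu\lesssim\rho_*^{-a}.
\end{equation}

\emph{Step 3: the force identity.} Let $T(x,y)=K'(x\cdot y)\,(V(x)\cdot y+V(y)\cdot x)$, with $T=0$ for $y=\pm x$. In other words, $T=V(x)\cdot\nabla_xK+V(y)\cdot\nabla_yK$. Integration by parts gives $\int T(x,y)\dd\nu(x)=G*\Psi(y)=\Phi(y)$. Since $T$ is symmetric and $\int\Phi\dd\nu=0$,
\begin{equation}\label{eq:force}
2\int\Phi\dd f=\iint T\dd\mu\dd\mu-\iint T\dd f\dd f.
\end{equation}
By \eqref{eq:F}, the first term on the right is $O(h^a\int|V|\dd\mu)$. We have $|V|\le\eta_r*\Omega$, and $\eta_r*\mu\lesssim1+b$ by \eqref{eq:B}. So this term is $O((h/\rho_*)^a)$, which is $O(b^2(r/\rho_*)^a)$.

\emph{Step 4: the quadratic term.} Define $T_\rho$ like $T$, with $k_\rho$ in place of $K'$. Since $V$ is tangent,
\[
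V(x)\cdot y+V(y)\cdot x=-(V(x)-V(y))\cdot(x-y)=(V(x)+V(y))\cdot(x+y).
\]
The first form gains $\rho^2$ on the support of $k_\rho^+$. The second gains $\rho$ on the support of $k_\rho^-$, which only occurs for $q=1$. By Lemma \ref{lem:dec}(c), for $\rho\le\bar\rho$, $|x-z|\le r$ and $j\le4m$,
\begin{equation}\label{eq:Trho}
|D^jT_\rho(x,y)|\lesssim\Omega(z)\,\rho^{a-n-j}\,\one_{[x,y]\le2\rho}.
\end{equation}

\emph{Scales $\rho\le r$.} Insert $1=\int\eta_r(z,x)\dd\nu(z)$, fix $z$, and let $\chi=\chi_{z,R}$. For $h\le\rho\le r$, the kernel $\eta_r(z,x)T_\rho(x,y)/(\chi(x)\chi(y))$ is a $\rho$-kernel of size $\Omega(z)\rho^a$. This follows from \eqref{eq:Trho}, because $\chi(x)\chi(y)\asymp r^{-n}$ on its support. By \eqref{eq:schur}, these scales contribute $O(\Omega(z)r^2E(z,r))$. For $\rho<h$, the same two forms give
\[
\eta_r(z,x)\sum_{\rho<h}|T_\rho(x,y)|\lesssim\Omega(z)\chi(x)^2\Big(|x-y|^{2-q}\one_{0<|x-y|\le h}+h^{2-q}\one_{|x+y|\le h}\Big),
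\]
where we used $u\log(2h/u)\lesssim h$ for $u=|x+y|\le h$. By \eqref{eq:count}, the integral of this against $\bar\mu\otimes\bar\mu$ is $O(\Omega(z)(h^2J+h^a\Pi))$, which is again $O(\Omega(z)r^2E(z,r))$. Integrating in $z$ and using \eqref{eq:Eb} and \eqref{eq:Omega}, the scales $\rho\le r$ contribute $O(b^2(r/\rho_*)^a)$ in total.

\emph{Scales $r<\rho\le\bar\rho$.} By \eqref{eq:Trho} with $z=x$, we have $\|T_\rho^{\rho,\rho}\|_{L^1(\nu\otimes\nu)}\lesssim(\rho/\rho_*)^a$. By \eqref{eq:ibp} and \eqref{eq:B}, these scales contribute at most a constant times
\[
\sum_{\rho>r}b^2(r/\rho)^{2a}(\rho/\rho_*)^a\lesssim b^2(r/\rho_*)^a.
\]

\emph{Scales $\rho>\bar\rho$.} By symmetry, we may replace $T_\rho$ by $\tilde T_\rho=2k_\rho(x,y)V(x)\cdot y$. We have
\[
\|\tilde T_\rho^{\rho_*,\rho}\|_{L^1(\nu\otimes\nu)}\lesssim\rho^{\beta+1}\sum_{j\le2m}\rho_*^j\|D^jV\|_1\lesssim(\rho/\rho_*)^{a-1}.
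\]
Also $\|Q_{\rho_*}f\|_\infty\lesssim b$, by \eqref{eq:B} and Step 1. So these scales contribute at most a constant times
\[
\sum_{\rho>\rho_*}b^2(r/\rho)^a(\rho/\rho_*)^{a-1}\lesssim b^2(r/\rho_*)^a.
\]

Altogether, \eqref{eq:force} gives $M_{\rho_*}\lesssim b^2(r/\rho_*)^a$. Since $w(t)\le t^a$, we get $b\lesssim b^2$, that is, $b\gtrsim1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

For bounded $N$, the upper bounds are trivial and the separation follows from Lemma \ref{lem:crude}. So we take $N$ large.

\paragraph{Induction on scales.} Let $C_1\ge1$ be a power of two with $2^{n+2}C_1^{-\beta/2}\le b_0$, and let $r_1=C_1h$. For large $N$ we have $r_1\le r_0$, and $B(r_0)\le b_0$ by Lemma \ref{lem:start}. If $r_1\le r\le r_0$ and $B(r)\le b_0$, then Lemma \ref{lem:step} and \eqref{eq:B} give $B(r/2)\le b_0$. Hence $B(r_1)\le b_0$. With Lemma \ref{lem:energy}, we conclude that
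\begin{equation}\label{eq:final}
M_\rho\lesssim(h/\rho)^a\quad\text{for all }\rho\ge h,\qquad E(z,r_1)\lesssim h^\beta\quad\text{for all }z.
\end{equation}

\paragraph{Separation.} If $0<|x_i-x_j|\le h$, take $z=x_i$ and keep a single term of $J$. We get $h^n|x_i-x_j|^{-q}\lesssim h^{n-q}$, so $|x_i-x_j|\gtrsim h$. In particular $N_Z\lesssim1$ for every cell.

\paragraph{Wasserstein distance.} Let $r=C_2r_1$ and $u=\eta_r*f$. By \eqref{eq:B}, $\|u\|_\infty\le1/2$ if $C_2$ is a large enough power of two. The measure $\eta_r*\mu=(1+u)\nu$ is at distance $O(h)$ from $\mu$ for $W_\infty$. Let $v=-\nabla\Delta^{-1}u$. By \eqref{eq:mult} and \eqref{eq:final}, and since $a>1$,
\[
\|v\|_\infty\lesssim\sum_\rho\rho\,\|\Phi_\rho*u\|_\infty\lesssim\sum_\rho\rho\min(1,M_\rho)\lesssim h.
\]
The densities $1+tu$, $0\le t\le1$, solve the continuity equation with the smooth velocity $v/(1+tu)$. The flow of this velocity maps $\nu$ to $(1+u)\nu$ and moves each point by $O(h)$. This completes the proof of (i).

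\paragraph{Integration error.} For $\rho<h$, \eqref{eq:fine} gives $\|\Phi_\rho*f\|_2^2\le\|\Phi_\rho*f\|_1M_\rho\lesssim(h/\rho)^n$. Hence, for $n/2<\alpha<a$, with constants that also depend on $\alpha$,
\[
e_\alpha(X)^2\asymp\sum_\rho\rho^{2\alpha}\|\Phi_\rho*f\|_2^2\lesssim\sum_{\rho\ge h}\rho^{2\alpha}(h/\rho)^{2a}+\sum_{\rho<h}\rho^{2\alpha}(h/\rho)^n\lesssim h^{2\alpha}.
\]
This is (ii).

\paragraph{Energy.} Let $s<0$, so that $a>n$. For any configuration, Lemma \ref{lem:dec} gives
\[
\iint K\dd f\dd f=\sum_{\ell\ge1}\hat K(\ell)\|f_\ell\|_2^2\asymp e_{a/2}(X)^2.
\]
So (iii) is the case $\alpha=a/2$ of (ii).

The lower bound is the classical one, and holds for every $N$. Choose $2N$ disjoint caps of radius $\asymp h$. At least $N$ of them contain no point of $X$. Let $\psi$ be a sum of smooth bumps of height $1$ in these caps. Then $|\int\psi\dd f|=\int\psi\dd\nu\gtrsim1$. Also $\|(1-\Delta)^{\alpha/2}\psi\|_2\lesssim h^{-\alpha}$ for even integers $\alpha$, and for all $\alpha\ge0$ by interpolation. Therefore $e_{a/2}(X)^2\gtrsim h^a\asymp N^{-1+s/n}$. \qed

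\subsection{Proof of Proposition \ref{prop:descent}}

Let $\epsilon=N^{-2}$. By Proposition \ref{prop:kernel}, it is enough to lower the energy by an inverse power of $N$.

\paragraph{Two points are very close.} Suppose that $|x_i-x_j|\le\epsilon/4$ with $i\ne j$. Take a unit tangent vector $v$ at $x_i$, and let $x^\pm=x_i\cos\epsilon\pm v\sin\epsilon$. By convexity of the norm, every $y$ satisfies
\[
\tfrac12\big(|x^+-y|+|x^--y|\big)\ge|x_i-y|-\epsilon^2/2.
\]
The left side is also at least $\sin\epsilon$, and we use this for $y=x_j$. By Appendix \ref{app:stable}, the second differences of $K_1$ are $O(\epsilon^2\log(1/\epsilon))$. So, on average over the two moves, $\sum_{k\ne i}K(x_i,x_k)$ changes by at most
\[
-\pi(\sin\epsilon-\epsilon/4)+CN\epsilon^2\log(1/\epsilon),
\]
which is at most $-\epsilon$ for large $N$.

\paragraph{No two points are very close.} Now $\sep(X)>\epsilon/4$ and $\tau\ge\epsilon/8$, and one of \eqref{eq:F} and \eqref{eq:S} fails. Below, $C\ge2$ is a constant depending only on $n$.

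If \eqref{eq:F} fails at $i$, the gradient of the energy in $x_i$ has norm at least $N^{-1}$. Within distance $\epsilon/8$ of $x_i$, this gradient is $\frac12$-H\"older with constant at most $N^C$. A step of length $N^{-2C-4}$ against it lowers the energy by at least $\frac12N^{-2C-5}$.

If \eqref{eq:S} fails for a block $I$, there is a coordinate plane such that the energy has second derivative at most $-c$ when $I$ is rotated in that plane. Choose the direction of rotation in which the first derivative is nonpositive. For angles up to $\epsilon/16$, all pairs $i\in I$, $j\notin I$ satisfy $[x_i,x_j]\ge\epsilon/16$. So the third derivative is bounded by $N^C$. A rotation by the angle $N^{-C-1}$ then lowers the energy by at least $\frac c4N^{-2C-2}$ for large $N$. \qed

\end{document}
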